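# Dual Principal Component Pursuit with Optimally Placed Outliers: Limits of the Holistic and Recursive Approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) is known to recover a $d$-dimensional subspace of $\mathbb R^D$ from $N$ inliers and on the order of $N^2$ independent uniform outliers. Its guarantees improve as the outliers become more evenly spread, but existing analyses do not say how far this improvement can go. In this paper, we study the largest size $M$ of an outlier set against which DPCP exactly recovers *every* subspace from $N$ noiseless, well-spread inliers, assuming $d\ge2$ and $M\ge D^2$. For fixed codimension, we prove that the answer for the holistic approach, which computes all normals at once, is $(N^2/d)^{(D-1)/(d-1)}$ up to logarithmic factors, uniformly in $D$. In fixed dimension, the recursive approach tolerates only $O(N^{2d/(d-1)})$ outliers, even if every step is solved globally. It is therefore polynomially weaker whenever the codimension is at least two. The separation persists at codimension $D^\beta$, $0<\beta<1$, with polynomially many points. There the holistic approach tolerates $N^{4/(2-\beta)}$ suitably placed outliers up to a fixed power of $D$, while the recursive approach cannot exceed $N^2$ by more than a logarithmic factor.

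## 1. Introduction

Fitting a linear subspace to data that contain outliers is a basic task in machine learning and computer vision. DPCP (Tsakiris & Vidal, 2018) addresses it by searching for normal vectors, which suits subspaces of small codimension. Let $X\in\mathbb R^{D\times N}$ contain inliers $x_i$ from a $d$-dimensional subspace $\mathcal S$, let $O\in\mathbb R^{D\times M}$ contain outliers $o_i$, and put $c=D-d$. The *recursive approach* computes, for $k=1,\dots,c$,

$$b_k\in\arg\min\big\{\|X^\top b\|_1+\|O^\top b\|_1:\ \|b\|_2=1,\ b\perp b_1,\dots,b_{k-1}\big\}.\tag{1}$$

The *holistic approach*, analyzed by Ding et al. (2021), solves the single problem

$$\min_{B\in\mathbb R^{D\times c},\ B^\top B=I}\ f(B):=\sum_{i=1}^N\|B^\top x_i\|_2+\sum_{i=1}^M\|B^\top o_i\|_2.\tag{2}$$

Ding et al. (2021) give a deterministic condition under which (2) recovers $\mathcal S^\perp$. It measures the outliers by quantities that do not depend on $\mathcal S$, so one good outlier set serves all subspaces. For independent uniform outliers, they deduce a tolerance of order $N^2/(cdD\log^2D)$.

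This leaves two questions. Independent points need not be the most evenly spread ones, so what is the best tolerance that a guarantee of this kind could give? Also, the known exponent is $2$ whether one computes one normal or all of them. Can the holistic approach be provably more robust than the recursive one?

**Contributions.** Assume $d\ge2$, $M\ge D^2$ and well-spread noiseless inliers. For fixed $c$, we determine up to logarithmic factors the smallest possible value of the outlier statistic $\eta_{O,c}$ of Ding et al. (2021). We then show that the resulting limit applies to problem (2) itself, however it is analyzed. Finally, we prove that no outlier set lets the recursion match this limit in fixed dimension when $c\ge2$.

The table gives the exponent $p$ for which about $N^p$ optimally placed outliers allow exact recovery of every subspace. It ignores logarithms and, in the last column, a fixed power of $D$.

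| Approach | $D$ fixed | $c=\lceil D^\beta\rceil$, $M$ polynomial in $D$ |
|---|---|---|
| Holistic | $p=\frac{2(D-1)}{d-1}$ | $\frac4{2-\beta}\le p\le\frac2{1-\beta}$ |
| Recursive | $\frac{2(D-1)}{D-2}\le p\le\frac{2d}{d-1}$ | $p=2$ |

For example, when $D=9$ and $d=6$, the holistic exponent is $3.2$ and the recursive exponent is at most $2.4$.

## 2. Related Work

Tsakiris & Vidal (2018) analyzed DPCP using spherical cap discrepancy. Zhu et al. (2018) introduced the statistic $\eta_{O,1}$ and obtained the quadratic tolerance. Ding et al. (2019) extended it to noisy data, and Ding et al. (2021) to problem (2). Maunu et al. (2019) studied the same objective with a related alignment statistic. Sharp thresholds are known for general-position data (Hardt & Moitra, 2013; Lerman & Zhang, 2026), but they concern unfavorable outliers and are linear in $N$.

The closest mathematics is geometric discrepancy. Beck (1984) proved the basic lower bound for spherical caps. Bourgain et al. (1989) used spherical harmonics to bound how nearly constant $b\mapsto\|O^\top b\|_1$ can be. Matching constructions are due to Matoušek (1996) and Siegel (2023), who allows weights and also approximates derivatives. See Li et al. (2023) and Li (2026) for $\ell_p$ versions, and Afshani & Schwiegelshohn (2024) for distances to a point. For $c=1$ and fixed $D$, the exponent in our Theorem 1 is the familiar one for halfspace discrepancy (Matoušek, 1995), and we do not claim it as new. To our knowledge, the results for intermediate codimension, their uniformity in $D$, and the separation between (1) and (2) are new.

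Our proofs borrow several ideas. Diagonalizing Radon-type transforms by spherical harmonics is classical (Strichartz, 1981). Our lower bound combines an energy identity in the spirit of Stolarsky (1973) with power sums of inner products, as in the proof of Beck's theorem by Bilyk & Brauchart (2025). Our construction is related to multilevel control variates (Heinrich, 1998), and to biasing later samples to correct earlier ones (Dwivedi et al., 2019).

## 3. Background

Data points have unit norm unless stated otherwise. Throughout, $c\ge1$, $d\ge2$, $M\ge D^2$, and

$$n=D-1,\qquad \alpha=\frac{d-1}{2(D-1)}=\frac12-\frac c{2n},\qquad \ell=\min\{D,\log M\}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $c$. Positive constants $C,\varepsilon$ are absolute unless a subscript shows a dependence, and may change between occurrences.

Let $\operatorname{sign}(z)=z/\|z\|_2$, with $\operatorname{sign}(0)=0$. The outlier term of (2) and its Riemannian subgradient are

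$$F(B)=\sum_i\|B^\top o_i\|_2,\qquad \mathcal G(B)=(I-BB^\top)\sum_i o_i\operatorname{sign}(B^\top o_i)^\top.$$

We use the statistics

$$c_{X,\min}=\frac1N\min_{v\in\mathcal S,\ \|v\|_2=1}\|X^\top v\|_1,\qquad \eta_{O,c}=\frac1M\sup_B\|\mathcal G(B)\|_F.$$

**Definition 1.** *The inliers are* well spread *if $c_{X,\min}\ge1/(K\sqrt d)$ and $\|X\|_2\le K\sqrt{N/d}$.*

Here $K$ is a fixed absolute constant. We take it large enough that $N\ge Cd$ independent uniform inliers are well spread with high probability.

Let $\mu$ be the uniform probability measure on the sphere, and let $H_j$ be the spherical harmonics of degree $2j$. Write $Q_j$ for the corresponding Gegenbauer polynomial, with $Q_j(1)=1$. The orthogonal projector $\Pi_k$ onto $H_0\oplus\dots\oplus H_k$ has rank $R_k=\binom{2k+n}{n}$. By the addition theorem, its kernel $Z_k$ and every $p$ in its range satisfy

$$|Z_k(x,y)|\le R_k,\qquad\int Z_k(x,y)^2\,d\mu(y)=R_k,\qquad\|p\|_\infty\le\sqrt{R_k}\,\|p\|_{L^2(\mu)}.\tag{3}$$

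Finally, $(x)_s=\Gamma(x+s)/\Gamma(x)$, read as the rising factorial for integer $s\ge0$.

## 4. Optimality Analysis of the Holistic Approach

We first relate recovery to the size of $\mathcal G$. All proofs are in the appendix.

**Lemma 1.** *Let $B_0$ be an orthonormal basis of $\mathcal S^\perp$.*

*(i) If no nonzero outlier lies in $\mathcal S$ and $\|\mathcal G(B_0)\|_F>\sqrt N\|X\|_2$, then $B_0$ is not a local minimizer of (2). Here the outliers may have any norms.*

*(ii) If $\theta$ is the vector of principal angles between $\operatorname{Span}(B)$ and $\mathcal S^\perp$, then*
$$f(B)-f(B_0)\ge\big(Nc_{X,\min}-\tfrac\pi2M\eta_{O,c}\big)\|\sin\theta\|_2.$$

Part (ii) is a variant of Ding et al. (2021, Theorem 1). For well-spread inliers, both parts compare the outlier gradient with $N/\sqrt d$.

**Geometric quantities.** For $\Delta\in\mathbb R^{D\times c}$ with $B^\top\Delta=0$ and $\|\Delta\|_F=1$, define

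$$g_{B,\Delta}(x)=\langle\Delta^\top x,\operatorname{sign}(B^\top x)\rangle.$$

Then $M\eta_{O,c}=\sup_{B,\Delta}\sum_ig_{B,\Delta}(o_i)$. For vectors $o_i$ of norms $r_i$, omitting any zero vectors, define the energies

$$E_j=\sum_{i,i'}r_ir_{i'}\,Q_j\!\left(\frac{\langle o_i,o_{i'}\rangle}{r_ir_{i'}}\right).$$

They are nonnegative by the addition theorem. With $a=c/2$, $a'=d/2$ and $h=D/2$, put

$$\kappa_j=\frac{4j\,(-\frac12)_j^2}{j!}\cdot\frac{(a)_{1/2}^2}{(a)_j}\cdot\frac{(a')_j}{(h)_j}\cdot\frac{h+2j-1}{(h+j)_{1/2}^2},\qquad T_k=\sum_{j>k}\kappa_j.\tag{4}$$

**Lemma 2.** *For vectors $o_i$ of any norms and Haar-distributed $B$,*
$$\mathbb E\|\mathcal G(B)\|_F^2=\sum_{j\ge1}\kappa_jE_j.$$
*Moreover, each $g=g_{B,\Delta}$ has mean zero and satisfies $\|g-\Pi_kg\|^2_{L^2(\mu)}=T_k/(cd)$.*

The same sequence $\kappa_j$ thus governs the average gradient and the error of polynomial approximation. The first role yields a lower bound, and the second a construction.

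### 4.1. Fixed Codimension

Let $\omega_m=(\frac12)_m/(h)_m$ be the $2m$-th moment of a coordinate under $\mu$. Let $m_0$ be the least $m$ with $\omega_m\le1/(2M)$.

**Lemma 3.** *For any $M$ vectors $o_i\in\mathbb R^D$,*
$$\mathbb E\|\mathcal G(B)\|_F^2\gtrsim m_0^{-c/2}\sum_i\|o_i\|_2^2.$$
*Also, $m_0\le C\ell M^{2/n}$. If $M\le D^A$ for a fixed integer $A$, then $m_0\le A+1$ for large $D$.*

To approach this bound, we draw the outliers in shrinking batches. Each batch is biased so that its mean cancels the low-degree sampling error of the preceding batch.

**Algorithm 1 (Balanced sampling of outliers).**

Set $t=20cD\log M$, $L=\lfloor\log_2M\rfloor$ and $M_s=\lfloor M/2^s\rfloor-\lfloor M/2^{s+1}\rfloor$. Let $k_s$ be the largest $k$ with $R_k\le M_s/(200t)$, or $0$ if there is none. Start with $\rho_0=1$. For $s=0,\dots,L$:

1. Draw $M_s$ independent points $y$ from $\rho_s\mu$ and add them to $O$.
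2. Form the sampling error $\nu_s=\sum_y\delta_y-M_s\rho_s\mu$.
3. If $s<L$, set $\rho_{s+1}(x)=1-M_{s+1}^{-1}\int Z_{k_s}(x,y)\,d\nu_s(y)$. Reset it to $1$ if $\|\rho_{s+1}-1\|_\infty>1$.

Since $\nu_s$ has total mass zero, every $\rho_s$ is a probability density bounded by $2$. The output consists of exactly $M$ unweighted unit vectors.

**Lemma 4.** *With probability at least $1-1/M$, Algorithm 1 gives*
$$M\eta_{O,c}\le C\Big(t+\sqrt{\frac t{cd}}\ \sum_{s=0}^L\sqrt{M_sT_{k_s}}\Big).$$

The two lemmas match up to logarithmic factors.

**Theorem 1.** *For all $d\ge2$ and $M\ge D^2$,*
$$\ell^{-c/4}M^\alpha\ \lesssim\ \inf_O M\eta_{O,c}\ \lesssim\ M^\alpha\log M.$$

**Theorem 2.** *Let $d\ge2$ and $M\ge D^2$, and consider well-spread inliers.*

*(i) For every $O$, there is a set of subspaces $\mathcal S$, of Haar measure at least $M^{-2}$, for which $\mathcal S^\perp$ is not even a local minimizer of (2) whenever*
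$$N\le\varepsilon_c\sqrt d\,\ell^{-c/4}M^\alpha.$$

*(ii) There is an $O$ such that, for every $\mathcal S$, all global solutions of (2) span $\mathcal S^\perp$ whenever*
$$N\ge C_c\sqrt d\,M^\alpha\log M.$$
*If these inliers are perturbed by vectors $\epsilon_i$, all global solutions satisfy $\|\sin\theta\|_2\le4\sum_i\|\epsilon_i\|_2/(Nc_{X,\min})$.*

Solving $N=\sqrt d\,M^\alpha$ gives the tolerance $(N^2/d)^{(D-1)/(d-1)}$. In fixed dimension, its exponent in $N$ exceeds $2$ by $2c/(d-1)$. When $c$ is fixed and $M$ is polynomial in $D$, Lemmas 1 and 3 instead give $M=O(N^2/d)$, so no placement of the outliers improves the quadratic exponent.

Theorem 2 also describes the random spherical model with independence removed. A Haar rotation of the set in (ii) makes every outlier uniform and preserves recovery. By (i), no rotation-invariant joint law can do substantially better with failure probability below $M^{-2}$.

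These limits concern exact recovery by DPCP and are not information-theoretic. For instance, outliers that form a tight frame add only a constant to the least squares objective.

### 4.2. Growing Codimension

Lemma 4 has absolute constants, so it also applies when $c$ grows. In that case the quadratic exponent can be beaten with polynomially many points, even though $d/D\to1$.

**Theorem 3.** *Fix $\beta\in(0,1)$ and an integer $A\ge2$. Let $c=\lceil D^\beta\rceil$ and $D^2\le M\le D^A$. For all sufficiently large $D$,*
$$\varepsilon_AM^{(1-\beta)/2}\le\inf_OM\eta_{O,c}\le D^2M^{(2-\beta)/4}.$$
*With well-spread inliers, some $O$ lets (2) recover every subspace when $N\ge D^3M^{(2-\beta)/4}$. Every $O$ makes it fail for some subspace when $N\le\varepsilon_A\sqrt d\,M^{(1-\beta)/2}$.*

## 5. Optimality Analysis of the Recursive Approach

We now suppose that every step of (1) is solved globally, with ties broken lexicographically. The recursion chooses its own normals, so it might avoid the directions in which the outlier gradient is large. To rule this out, we run its first $c-1$ steps on the outliers alone and place $\mathcal S$ orthogonally to their output. The last step is then a hyperplane problem in dimension $d+1$.

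**Theorem 4.** *Let $d\ge2$ and $M\ge D^2$. For every $O$ there is a subspace $\mathcal S$ such that $b_c\notin\mathcal S^\perp$ for all well-spread inliers with*
$$N\le\varepsilon\,\frac d{c+\sqrt d}\;\ell^{-1/4}M^{(d-1)/(2d)}.$$

Since $(d-1)/(2d)>\alpha$ exactly when $c\ge2$, Theorems 2 and 4 separate the two approaches polynomially in fixed dimension. In the setting of Theorem 3, the recursion needs at least $\varepsilon\sqrt M/(\log M)^{1/4}$ inliers. This gives a polynomial separation for $M=D^A$ with $A>12/\beta$.

A local solver may return a normal vector other than the globally best one. It is therefore natural to call the recursion *stepwise correct* if, for every $k\le c$ and every orthonormal $b_1,\dots,b_{k-1}\in\mathcal S^\perp$, all solutions of (1) lie in $\mathcal S^\perp$. For this property we find the exact exponent.

**Proposition 1.** *Let $d\ge2$, $M\ge D^2$ and $\alpha_1=(D-2)/(2(D-1))$, and consider well-spread inliers. For every $O$, stepwise correctness fails for some $\mathcal S$ when $N\le\varepsilon\sqrt d\,\ell^{-1/4}M^{\alpha_1}$. For some $O$, it holds for every $\mathcal S$ when $N\ge C\sqrt d\,M^{\alpha_1}\log M$.*

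Thus a stepwise correct recursion has the exponent of the hyperplane problem in $\mathbb R^D$, whatever the codimension.

## 6. Conclusions

For fixed codimension, $d\ge2$ and $M\ge D^2$, we determined up to logarithms how many outliers holistic DPCP can tolerate while exactly recovering every subspace from well-spread inliers. We also showed that computing the normals one at a time loses a polynomial factor, both in fixed dimension with $c\ge2$ and at codimension $D^\beta$. We did not determine the logarithmic factor in Theorem 1, the exact fixed-dimension exponent of the globally solved recursion, or the exact holistic exponent at codimension $D^\beta$.

## Appendix

### A. Proof of Lemma 1

(i) The function $F$ is smooth near $B_0$. In the tangent direction $\Delta=-\mathcal G(B_0)/\|\mathcal G(B_0)\|_F$, the one-sided derivative of $f$ is

$$\sum_i\|\Delta^\top x_i\|_2-\|\mathcal G(B_0)\|_F\le\sqrt N\|X\|_2-\|\mathcal G(B_0)\|_F<0.$$

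(ii) After a change of basis, the columns of $B$ are $\cos\theta_k\,u_k+\sin\theta_k\,v_k$. Here the $u_k$ form an orthonormal basis of $\mathcal S^\perp$, and the $v_k$ with $\theta_k>0$ are orthonormal in $\mathcal S$. The triangle inequality gives

$$\sum_i\|B^\top x_i\|_2\ge\big\|\big(\sin\theta_k\,\|X^\top v_k\|_1\big)_k\big\|_2\ge Nc_{X,\min}\|\sin\theta\|_2.$$

Replacing $\theta$ by $s\theta$, $0\le s\le1$, gives a path with $B(s)^\top\dot B(s)=0$ and speed $\|\theta\|_2$. Each $\|B(s)^\top o_i\|_2$ is Lipschitz in $s$, and its derivative vanishes at any zero where it is differentiable. Hence $\frac d{ds}F(B(s))=\langle\mathcal G(B(s)),\dot B(s)\rangle$ almost everywhere, and

$$|F(B)-F(B_0)|\le M\eta_{O,c}\|\theta\|_2\le\tfrac\pi2M\eta_{O,c}\|\sin\theta\|_2.\tag{5}$$

Adding the two estimates proves the claim. ∎

### B. Proof of Lemma 2

**Jacobi polynomials.** Let $u\sim\mathrm{Beta}(a,a')$ have density $w$, and put

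$$q_j=w^{-1}\frac{d^j}{du^j}\big[w\,u^j(1-u)^j\big].$$

This polynomial has degree $j$, leading coefficient $(-1)^j(h+j-1)_j$, and $q_j(1)=(-1)^j(a')_j$. For $j\ge1$ and $s\ge0$, integrating by parts $j$ times gives the first identity below. Its case $s=j$ gives the second:

$$\mathbb E[u^sq_j]=\frac{(-s)_j(a)_s(a')_j}{(h)_{s+j}},\qquad\mathbb E q_j^2=\frac{j!\,(a)_j(a')_j}{(h+2j-1)(h)_{j-1}}.\tag{6}$$

Under $\mu$, the variable $\|B^\top x\|_2^2$ has this beta law. Define

$$Y_j(x,B)=q_j(\|B^\top x\|_2^2)\big/\sqrt{\mathbb Eq_j^2}.$$

Averaging a polynomial in $x$ of degree below $2j$ over $\mathrm O(c)\times\mathrm O(d)$ gives, on the sphere, a polynomial in $u$ of degree below $j$. Thus $Y_j(\cdot,B)$ is orthogonal to all such polynomials and is a unit vector of $H_j$. Consequently,

$$\|B^\top x\|_2=\sum_j\gamma_jY_j(x,B),\qquad\gamma_j=\mathbb E[\sqrt u\,q_j]\big/\sqrt{\mathbb Eq_j^2}.$$

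Let $\lambda_j=4j(j+h-1)$, so that the spherical Laplacian acts as $-\lambda_j$ on $H_j$. Substituting (6) shows that $\lambda_j\gamma_j^2=\kappa_j$.

**Gradients.** Let $\mathcal G_x(B)$ be the contribution of one unit vector $x$ to $\mathcal G(B)$. Let $\mathcal G_{x,j}(B)$ be the Riemannian gradient of $\gamma_jY_j(x,\cdot)$. Differentiating under the integral that defines projection onto $H_j$ shows that $\mathcal G_{x,j}(B)$ is the $H_j$-component of the even function $x\mapsto\mathcal G_x(B)$. Hence $\mathcal G_x=\sum_{j\ge1}\mathcal G_{x,j}$ in mean square over $x$. By rotation equivariance, this also holds in mean square over $B$ for each fixed $x$.

Let $J_{pq}=e_pe_q^\top-e_qe_p^\top$, and let $\partial_{pq}$ differentiate along $e^{sJ_{pq}}B$. If a smooth function $\phi$ on the Grassmannian has gradient $G$, then $B^\top G=0$ and

$$\sum_{p<q}(\partial_{pq}\phi)^2=\tfrac12\|GB^\top-BG^\top\|_F^2=\|G\|_F^2.$$

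Rotating $B$ is equivalent to rotating $x$ backwards, so $\sum_{p<q}\partial_{pq}^2Y_j=-\lambda_jY_j$. Schur orthogonality gives $\mathbb E_B[Y_i(x,B)Y_j(y,B)]=\delta_{ij}Q_j(\langle x,y\rangle)$. Integration by parts now yields

$$\mathbb E_B\langle\mathcal G_{x,i},\mathcal G_{y,j}\rangle=\delta_{ij}\,\kappa_jQ_j(\langle x,y\rangle).\tag{7}$$

Summing over pairs of normalized outliers, with weights $r_ir_{i'}$, proves the first claim.

The $H_j$-component of $g_{B,\Delta}$ is $\langle\mathcal G_{x,j}(B),\Delta\rangle$, which vanishes for $j=0$. Its squared norm is a quadratic form in $\Delta$ that is invariant under $\mathrm O(d)\times\mathrm O(c)$, and is therefore a multiple of $\|\Delta\|_F^2$. By (7) with $x=y$, its trace on the $cd$-dimensional tangent space is $\kappa_j$. This proves the second claim. ∎

**Size of the coefficients.** Up to absolute constants, $(-\frac12)_j^2$ equals $j!^2j^{-3}$ for $j\ge1$, and $(x)_{1/2}^2$ equals $x$ for $x\ge\frac12$. Thus (4) gives

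$$C^{-1}\kappa_j\le\frac{a\,j!}{j^2(a)_j}\cdot\frac{(a')_j}{(h)_j}\le C\kappa_j.\tag{8}$$

Since $(x)_s\asymp x^s$ for $x\ge\frac12$ and $0\le s\le c+1$, it follows that

$$\kappa_j\asymp j^{-1-a}(1+j/D)^{-a}.\tag{9}$$

### C. Proof of Lemma 3

Expand $z^{2m}=\sum_{j=0}^mw_{m,j}Q_j(z)$, so that $w_{m,0}=\omega_m$. With beta parameters $(\frac12,h-\frac12)$ we have $Q_j(z)=q_j(z^2)/q_j(1)$. For $1\le j\le m$, (6) therefore gives

$$w_{m,j}=\binom mj\frac{(\frac12)_m\,(h-\frac12)_j\,(h+2j-1)\,(h)_{j-1}}{(\frac12)_j\,(h)_{m+j}}.$$

These coefficients are nonnegative, and setting $z=1$ shows that they are at most $1$.

Let $z_{ii'}$ be the cosine between $o_i$ and $o_{i'}$. For $m\ge m_0$, keeping only the diagonal terms and using Cauchy–Schwarz gives

$$\sum_{j=1}^mw_{m,j}E_j=\sum_{i,i'}r_ir_{i'}z_{ii'}^{2m}-\omega_m\Big(\sum_ir_i\Big)^2\ge\frac12\sum_ir_i^2.\tag{10}$$

For $m>a$, put $v_m=\Gamma(m-a)/m!\asymp m^{-1-a}$. We claim that

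$$\sum_{m\ge j,\ m>a}v_mw_{m,j}\lesssim\kappa_j\qquad(j\ge1).\tag{11}$$

For $j\le a$, the sum is $\lesssim1$ and $\kappa_j\asymp1$. For $j>a$, substitute $m=j+i$ and apply Gauss's summation formula,

$$\sum_{i\ge0}\frac{(j-a)_i(j+\frac12)_i}{i!\,(h+2j)_i}=\frac{\Gamma(h+2j)\,\Gamma(h+a-\frac12)}{\Gamma(h+j+a)\,\Gamma(h+j-\frac12)}.$$

The sum in (11) then equals

$$\frac{\Gamma(j-a)}{j!}\cdot\frac{\Gamma(h+a-\frac12)}{\Gamma(h-\frac12)}\cdot\frac{(h+2j-1)\,\Gamma(h+j-1)}{\Gamma(h+j+a)}\asymp j^{-1-a}\Big(\frac h{h+j}\Big)^a.$$

By (9), this proves (11). Multiply (10) by $v_m$ and sum over $m\ge m_0+c$. Since $E_j\ge0$, we obtain $\sum_j\kappa_jE_j\gtrsim m_0^{-a}\sum_ir_i^2$, and Lemma 2 gives the first assertion.

Next,

$$\log\frac1{\omega_m}=\sum_{i=0}^{m-1}\log\frac{D+2i}{1+2i}\ge\sum_{i=0}^{m-1}\frac n{D+2i}\ge\frac n2\log\Big(1+\frac{2m}D\Big).$$

Hence $m_0\le1+\frac D2\big((2M)^{2/n}-1\big)\le C\ell M^{2/n}$, where we used $e^x-1\le\min\{1,x\}e^x$ for $x\ge0$. The last assertion follows from $\omega_m\le(2m/D)^m$. ∎

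### D. Proof of Lemma 4

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded in absolute value by $U$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vt}+Ut$ in absolute value with probability at most $2e^{-t}$.

The batch sizes are nonincreasing and satisfy $M_s\le2^{-s}M$, $M_s\le3M_{s+1}$ for $s<L$, and $M_L=1$. In particular, $k_s$ is nonincreasing and $k_L=0$. Write $\nu(g)=\int g\,d\nu$.

**Step 1: no reset occurs.** If $k_s=0$, then $\rho_{s+1}=1$. Otherwise, fix $x$ and write $R=R_{k_s}$. By (3) and $\rho_s\le2$, we may take $U=2R$ and $V=2RM_s$. Except with probability $2e^{-t}$,

$$|\nu_s(Z_{k_s}(x,\cdot))|\le2\sqrt{RM_st}+2Rt\le M_s/6.$$

The expression inside the absolute value is a polynomial in $x$ of degree at most $2k_s\le2M$. By Bernstein's derivative inequality on great circles, its supremum norm is at most twice its largest absolute value on a geodesic $1/(4M)$-net. Such a net exists with at most $(17M)^D\le M^{3D}$ points.

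A union bound over the net and the batches shows that, except with probability $2M^{3D+1}e^{-t}$, every proposed density satisfies $\|\rho_{s+1}-1\|_\infty\le M_s/(3M_{s+1})\le1$.

**Step 2: one test function.** Fix $g=g_{B,\Delta}$ and put $g_s=g-\Pi_{k_s}g$. If no reset occurs, batch $s$ contributes

$$\nu_s(g)+M_s\int g\rho_s\,d\mu=\nu_s(g)-\nu_{s-1}(\Pi_{k_{s-1}}g)$$

to $\sum_ig(o_i)$, with the last term absent for $s=0$. Since $\Pi_{k_L}g=0$,

$$\sum_ig(o_i)=\sum_{s=0}^L\nu_s(g_s).\tag{12}$$

The right side is a sum of martingale differences, one for each point, whether or not a reset occurs. By Lemma 2,

$$\Sigma:=\sum_s\sqrt{M_s}\,\|g_s\|_{L^2(\mu)}=\frac1{\sqrt{cd}}\sum_s\sqrt{M_sT_{k_s}}.$$

The conditional variances sum to at most $2\Sigma^2$. To bound the increments, write

$$\Pi_{k_s}g=\sum_{r=s}^{L-1}(\Pi_{k_r}-\Pi_{k_{r+1}})g.$$

A nonzero term has $k_r\ge1$, so $R_{k_r}\le3M_{r+1}/t$. Its $L^2$ norm is at most that of $g_{r+1}$. Thus (3) gives $\|g_s\|_\infty\le1+\Sigma\sqrt{3/t}$. Except with probability $2e^{-t}$, the right side of (12) is therefore at most $C(t+\sqrt t\,\Sigma)$.

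**Step 3: all test functions.** The admissible pairs $(B,\Delta)$ lie in a ball of radius $\sqrt{c+1}$ in $\mathbb R^{2cD}$. They have an $M^{-4}$-net of at most $M^{10cD}$ admissible pairs. Apply Step 2 to each of these.

For a pair in the net, call an outlier *near* if $\|B^\top o_i\|_2<M^{-2}$. A coordinate under $\mu$ has density at most $\sqrt D/2$. Conditionally on the past, each outlier is thus near with probability at most $2\sqrt D/M^2\le1/M$. The number $W$ of near outliers satisfies $\mathbb Ee^W\le e^2$, so $W\le t$ except with probability $e^{2-t}$.

Moving the pair by at most $M^{-4}$ changes $g(o_i)$ by at most $2$ at a near outlier, and by at most $3M^{-2}$ at any other. The bound $C(t+\sqrt t\,\Sigma)$ therefore extends to all pairs. The total failure probability is at most $(2M^{3D+1}+10M^{10cD})e^{-t}\le1/M$. ∎

### E. Proofs of Theorems 1–3

**Theorem 1.** For unit outliers, Lemma 3 gives

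$$\mathbb E\|\mathcal G(B)\|_F^2\gtrsim\ell^{-c/2}M^{1-c/n}=\ell^{-c/2}M^{2\alpha},\tag{13}$$

which proves the lower bound.

For the upper bound, (9) and $R_{k+1}^{1/n}\le e\big(1+2(k+1)/n\big)$ give

$$T_k\lesssim(k+1)^{-a}\Big(1+\frac{k+1}D\Big)^{-a}\lesssim\Big(1+\frac{k+1}D\Big)^{-c}\lesssim R_{k+1}^{-c/n}.$$

By definition, $R_{k_s+1}>M_s/(200t)$. Also $(200t)^{c/n}\lesssim\log M$, because $c<n$ and $D^{1/n}\le2$. Hence $\sqrt{M_sT_{k_s}}\lesssim M_s^\alpha\sqrt{\log M}$.

Since $\alpha\ge1/(2c+2)$, we have $\sum_sM_s^\alpha\lesssim M^\alpha$. Moreover, $t/(cd)\lesssim\log M$. Finally, $M^\alpha\ge D^{1-c/n}\ge2^{-c}D$, so $t\lesssim M^\alpha\log M$. Lemma 4 completes the proof. ∎

**Theorem 2.** By (13), we can choose $\tau\asymp\ell^{-c/4}M^\alpha$ with $\mathbb E\|\mathcal G\|_F^2\ge2\tau^2$. For small $\varepsilon_c$, the inliers in (i) satisfy

$$1\le\sqrt N\|X\|_2\le KN/\sqrt d\le\tau.$$

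If $\tau<1$, there are no such inliers and nothing to prove. Otherwise, $\|\mathcal G\|_F\le M$ implies $\mathbb P(\|\mathcal G\|_F>\tau)\ge\tau^2/M^2\ge M^{-2}$. Almost every subspace contains no outlier, so Lemma 1(i) proves (i).

For (ii), take $O$ from Theorem 1. For large $C_c$, Lemma 1(ii) gives $f(B)-f(B_0)\ge\frac12Nc_{X,\min}\|\sin\theta\|_2$. Noise changes $f$ uniformly by at most $\sum_i\|\epsilon_i\|_2$. A global solution of the noisy problem thus has $f(B)-f(B_0)\le2\sum_i\|\epsilon_i\|_2$, which gives the stated bound. ∎

**Theorem 3.** Take $D$ large enough that $2\le c\le d$, $m_0\le A+1$, $200t\le D^2$ and $R_A>D^A$.

Minimality of $m_0$ gives $1/(2M)<\omega_{m_0-1}\le(2m_0/D)^{m_0-1}$. Hence $c^{m_0-1}\le C_AM^\beta$. By (8), $\kappa_j\ge\varepsilon_AM^{-\beta}$ for $1\le j\le m_0$. By (10), $\sum_{j=1}^{m_0}E_j\ge M/2$. Therefore $\mathbb E\|\mathcal G\|_F^2\ge\varepsilon_AM^{1-\beta}$. This proves the lower bound and, by Lemma 1(i), the failure statement.

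Since $a\ge1$, the sequence $j!/(a)_j$ is nonincreasing. Thus (8) gives $T_k\le C(k+1)!\,a^{-k}$. We have $k_s<A$ and

$$D^{2k_s+2}\ge R_{k_s+1}>M_s/D^2,$$

so $T_{k_s}\le C_A(D^4/M_s)^{\beta/2}$. For large $D$, Lemma 4 yields

$$M\eta_{O,c}\le CD^2+C_AD^\beta\sqrt{\log M}\,M^{(2-\beta)/4}\le D^2M^{(2-\beta)/4}.$$

Lemma 1(ii) gives the recovery statement. ∎

### F. Proofs of Theorem 4 and Proposition 1

**Theorem 4.** Let $b_1,\dots,b_{c-1}$ be the output of the first $c-1$ steps of (1) with no inliers. Let $V$ be their orthogonal complement, of dimension $d+1$, and let $z_i$ be the projection of $o_i$ onto $V$.

Every unit vector of $V$ is feasible at each of these steps. Averaging over such vectors gives $\|O^\top b_k\|_1\le d^{-1/2}\sum_i\|z_i\|_2$. Consequently,

$$M\le\sum_i\|z_i\|_2+\sum_{k<c}\|O^\top b_k\|_1\le\Big(1+\frac c{\sqrt d}\Big)\sum_i\|z_i\|_2,$$

and so $\sum_i\|z_i\|_2^2\ge M(1+c/\sqrt d)^{-2}$.

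Apply Lemma 3 in $V$ with codimension one, where its constants are absolute. It gives a unit vector $b\in V$, orthogonal to no nonzero $z_i$, at which the gradient of the projected outliers has norm at least

$$\varepsilon\,(1+c/\sqrt d)^{-1}\,\ell^{-1/4}M^{(d-1)/(2d)}.\tag{14}$$

Set $\mathcal S=V\cap b^\perp$ and add inliers in $\mathcal S$. Their contribution is nonnegative and vanishes at $b_1,\dots,b_{c-1}$. By induction, the solution set of each step $k<c$ is a subset of the former one and still contains $b_k$. The lexicographic rule therefore selects the same vectors.

The last step takes place on the unit sphere of $V$, where the only normals to $\mathcal S$ are $\pm b$. Under the hypothesis on $N$, with a small enough constant, $\sqrt N\|X\|_2\le KN/\sqrt d$ is smaller than (14). By Lemma 1(i), neither $b$ nor $-b$ is a local minimizer. Hence $b_c\notin\mathcal S^\perp$. ∎

**Proposition 1.** Apply (13) in $\mathbb R^D$ with codimension one. It gives a unit vector $b$, orthogonal to no outlier, with $\|\mathcal G(b)\|_2\ge\varepsilon\ell^{-1/4}M^{\alpha_1}$. Choose a $d$-dimensional $\mathcal S\subset b^\perp$ containing $\mathcal G(b)$, and let $b_1,\dots,b_{c-1}$ be an orthonormal basis of $(\mathcal S\oplus\mathbb Rb)^\perp$. Projecting the outliers onto $\mathcal S\oplus\mathbb Rb$ leaves the gradient at $b$ unchanged. Lemma 1(i) then shows that the last step fails.

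Conversely, take $O$ from Theorem 1 with codimension one, so that $M\eta_{O,1}\le CM^{\alpha_1}\log M$. Suppose $b_1,\dots,b_{k-1}\in\mathcal S^\perp$. Every feasible vector can be written as $\cos\theta\,u+\sin\theta\,v$, where $\theta\in[0,\pi/2]$, $u\in\mathcal S^\perp$ is feasible, and $v\in\mathcal S$ is a unit vector. By (5) with codimension one, its objective exceeds that of $u$ by at least

$$\big(Nc_{X,\min}-\tfrac\pi2M\eta_{O,1}\big)\sin\theta.$$

Under the hypothesis on $N$, this is positive unless $\theta=0$. ∎
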